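# ADAPTING FOR A WEAK LINK

Claude

*Autonomous unpublished manuscript*

The direction in a generalized linear model with unknown link can be estimated efficiently when the link stays fixed as the sample grows. We determine what is possible uniformly over links whose derivative has size $a_n$, which may tend to zero. The links lie in a Sobolev ball of known order $s\ge2$, the errors have all moments, and the covariates have fixed dimension and a regular density on a compact convex set. Lower bounds are for exponential family responses.

When $a_n\to0$ but exceeds $n^{-2(s-1)/(4s+1)}$ by a power of $n$, we find the local asymptotic minimax risk for truncated quadratic loss, including its constant. In this range the classical efficient limit is uniformly attainable if and only if $a_n\gg n^{-(s-1)/(2s+1)}$. When $a_n\ll n^{-2(s-1)/(4s+1)}$, no estimator is uniformly consistent.

*Key words and phrases.* Generalized linear model, link function, minimax risk, single index models, weak identification.

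## 1. Introduction

Consider $n$ independent observations on a response $Y$ and a covariate $X=(T,Z^T)^T$, with $T$ scalar and $Z\in\mathbb R^d$, such that

$$E(Y\mid X)=g(U),\qquad \operatorname{Var}(Y\mid X)=\sigma^2V\{g(U)\},\qquad U=U(\theta)=T+\theta^TZ. \tag{1.1}$$

The link $g$ is unknown, and we fix the scale of the direction by giving $T$ coefficient one. Let $\gamma_\theta$ be the density of $U$, and let $\mu_\theta(u)$ and $\Sigma_\theta(u)$ be the mean and covariance of $Z$ given $U=u$. Put $v=\sigma^2V\circ g$ and

$$A^{-1}=E\{g'(U)^2\Sigma_\theta(U)/v(U)\}.$$

The main theorem of Weisberg and Welsh (1994) shows that a kernel version of the quasi-likelihood estimating function is asymptotically linear within $O(n^{-1/2})$ of the true direction. They deduce that it has an asymptotically normal root, whose covariance in the present normalization is $A/n$. Their link is fixed and has four bounded derivatives.

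Related limit theorems are due to Ichimura (1993), Härdle, Hall and Ichimura (1993), Carroll, Fan, Gijbels and Wand (1997) and Cui, Härdle and Zhu (2011). Kuchibhotla and Patra (2020) need only two square integrable derivatives, and Kuchibhotla, Patra and Sen (2023) treat convex links. The effect of smoothing on particular estimators is studied by Härdle, Xia and Linton (2009) and Xu, Jia, Chen and Chen (2026). These results concern a fixed link with nonsingular information.

They do not say how much signal is needed before the approximation $A/n$ can be trusted. If $g'$ has size $a_n$, it promises a squared error of order $1/(na_n^2)$, and hence consistency whenever $a_n\gg n^{-1/2}$. We show that this promise fails over a polynomial range of $a_n$, and we find what replaces it. Under the conditions of Section 2, with $\operatorname{tr}A\le a_n^{-2}$ and $a_n\to0$, the conclusions are as follows.

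| Size of $a_n$ | Asymptotic minimax risk |
|---|---|
| $a_n\gg n^{-(s-1)/(2s+1)}$ | $1/(na_n^2)$ |
| $a_n\sim c\,n^{-(s-1)/(2s+1)}$ | a specified multiple, greater than one, of $1/(na_n^2)$ |
| $n^{-2(s-1)/(4s+1)+\epsilon}\le a_n\ll n^{-(s-1)/(2s+1)}$ | a specified multiple of $n^{-2}a_n^{-(4s-1)/(s-1)}$ |
| $a_n\ll n^{-2(s-1)/(4s+1)}$ | no uniformly consistent estimator |

The upper bounds rest on a linearity theorem for a modified estimating function. It is uniform in the link, holds on neighborhoods much wider than $n^{-1/2}$, and retains a quadratic term in the errors which dominates when the link is weak. No starting value is assumed.

The closest work in method is that of Dalalyan, Golubev and Tsybakov (2006). For the shift of a symmetric signal in white noise, they show that the risk of estimating the derivative governs the second-order risk, and they obtain a lower bound by integrating the signal against a Gaussian prior. We borrow both ideas. Their signal is bounded away from zero, so the loss is of smaller order, whereas here it changes the leading constant and then the rate. Quadratic terms like ours occur with many weak instruments [Newey and Windmeijer (2009)] and small bandwidths [Cattaneo, Crump and Jansson (2014)]. Weighting frequencies by their signal-to-noise ratio is classical in time delay estimation [Knapp and Carter (1976)]. We know of no earlier exact risk for the direction with a weak unknown link.

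Section 2 states the results, Section 3 specifies the estimator and Section 4 discusses limitations. The main proofs are in the Appendix.

## 2. Results

Write $\varepsilon=Y-g(U)$ and $\xi=Z-\mu_\theta(U)$. The symbols $\gamma,\mu,\Sigma$ without a subscript refer to a fixed interior point $\theta_0$ of a compact parameter set $\Theta$, and $I=\{u:\gamma(u)>0\}$. Unmarked norms of functions are in $L^2(\mathbb R)$, with fractional derivatives defined by Fourier transform. We call the following conditions C.

(i) Model (1.1) holds, and $E(|\varepsilon|^k\mid X)\le m_k$ for fixed constants $m_k$ and all $k$.

(ii) The law of $X$ is fixed and has compact convex support. It has a bounded density, which is bounded away from zero on compact subsets of the interior of the support.

(iii) $\gamma_\theta(u)$ is jointly continuous for $\theta$ near $\theta_0$ and $u\in\mathbb R$. Near each point $(\theta_0,u)$ with $u\in I$, the functions $\gamma_\theta(u)$ and $\mu_\theta(u)$ are jointly Lipschitz and $\Sigma_\theta(u)$ is jointly continuous.

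(iv) $\sigma>0$ is fixed. $V$ is continuous and positive on a fixed compact interval which contains the range of $g$ and has a fixed interior point $y_0$.

(v) For fixed $B$, $L$ and real $s\ge2$, and for $a=a_n\in(0,1]$,

$$\|g-y_0\|_\infty\le Ba,\qquad \|g'\|\le Ba,\qquad \|g^{(s)}\|^2\le L,\qquad \operatorname{tr}A\le a^{-2}.$$

Let $\mathcal P(a,r)$ be the class of such laws with $|\theta-\theta_0|\le r$, and let $\mathcal P_n=\mathcal P(a_n,1/\log n)$. For lower bounds we add one condition.

(E) There is a natural exponential family with variance function $\sigma^2V$ near $y_0$, whose members with mean near $y_0$ obey the moment bounds in (i).

Conditions (ii) and (iii) hold, for example, for any positive Lipschitz density on a ball. They make $I$ an open interval on which $\Sigma$ is positive definite. A fixed link corresponds to constant $a$. When $a\to0$, $v$ tends to the constant $v_0=\sigma^2V(y_0)$.

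To define the estimating function, take a finite sum $k(u,x)=\sum_j\chi_j(u)k_j(x)$, with $\chi_j\in C_c^\infty(I)$ and even $k_j\in C_c^\infty(\mathbb R)$. We call $w(u,\omega)=\int k(u,x)\cos(\omega x)\,dx$ a *filter*. For a bandwidth $h$, set

$$\kappa(u,x)=h^{-2}(\partial_2k)\Big(u,\frac{u-x}h\Big),\qquad c(u)=\int\kappa(u,x)g(x)\,dx=\frac1h\int k\Big(u,\frac{u-x}h\Big)g'(x)\,dx.$$

Let $b=n^{-2/3}$ and $u_l=lb$. At a trial value $\vartheta$, let $l(i)$ label the bin $[u_l,u_{l+1})$ containing $U_i(\vartheta)$. Write $\bar Y_l,\bar Z_l$ for the bin means, taken as zero in empty bins, and $\tilde Z_i=Z_i-\bar Z_{l(i)}$. Define

$$\Psi_w(\vartheta)=\frac1n\sum_i\hat c_{l(i)}\tilde Z_iY_i,\qquad \hat c_l=b\sum_m\kappa(u_l,u_m)\bar Y_m. \tag{2.1}$$

Centering within narrow bins removes the link, much as in the differencing method of Yatchew (1997). Since $\partial_2k$ is odd in its second argument, $\hat c_l$ does not use the responses in bin $l$. The leading terms of (2.1) involve

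$$\Psi_w^0=\frac1n\sum_i\xi_i\varepsilon_i\Big\{c(U_i)+\frac1n\sum_{j\ne i}\frac{\kappa(U_i,U_j)\varepsilon_j}{\gamma_\theta(U_j)}\Big\},\qquad M_n=a^{-2}E\{c(U)g'(U)\Sigma_\theta(U)\},$$

and the scales

$$z_n=\frac1{nh^3a^2},\qquad \rho_n^2=\frac{a^2(1+z_n)}n,\qquad r_n^2=\frac{na^2}{1+z_n}. \tag{2.2}$$

Thus $z_n$ is the noise-to-signal ratio for estimating $g'$.

Call a sequence of laws and bandwidths *regular* if $z_n/(1+z_n)\to\zeta\in[0,1]$, the variance functions converge locally uniformly to a limit again called $v$, and there is a finite measure $\nu$ on $\mathbb R\times[0,\infty)$ with

$$a^{-2}\int\psi\,(k_{1h}*g')(k_{2h}*g')\,du\to\int\psi(u)\hat k_1(\omega)\hat k_2(\omega)\,d\nu. \tag{2.3}$$

Here $\psi\in C_c(\mathbb R)$, each $k_j$ is an even element of $C_c^\infty$ or the unit mass at zero, $\hat k_j$ is its Fourier transform and $k_{jh}=h^{-1}k_j(\cdot/h)$. The measure $\nu$ records where, and at what frequency, the link varies. Regular subsequences always exist (Lemma 2). Put $N(u,\omega)=v(u)\omega^2/\{\pi\gamma(u)\}$ and

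$$M(w)=\int w\Sigma\gamma\,d\nu,\qquad \Gamma(w)=\int w^2v\Sigma\gamma\,\{(1-\zeta)\,d\nu+\zeta N\,du\,d\omega\}.$$

All frequency integrals of this kind are over $\omega\ge0$.

**THEOREM 1.** *Suppose conditions C hold, $h\to0$, $h\ge n^{-1/2}$ and $h=O(a^{1/(s-1)})$. For every filter $w$ and every $\eta>0$, uniformly over $\mathcal P_n$,*

$$\sup_{|\delta|\le h}\frac{|\Psi_w(\theta+\delta)-\Psi_w^0+a^2M_n\delta|}{(\rho_n+a^2|\delta|)(|\delta|/h+n^{-1/6})}=O_p(n^\eta).$$

*Along a regular sequence, $M_n\to M(w)$ and $\Psi_w^0/\rho_n\to\mathcal N\{0,\Gamma(w)\}$ in distribution. The limits for finitely many filters are jointly normal, with covariances given by the bilinear form of $\Gamma$.*

For constant $a$, $nh^3\to\infty$ and $|\delta|=O(n^{-1/2})$, this has the form of Theorem 2 of Weisberg and Welsh, with a polynomial rate in place of $o_p(1)$.

To pass to estimators, let $h_*=n^{-2/(4s+1)}$, fix $0<\tau<2/(4s+1)$ and put $\Delta_n=n^{\tau/2}h_*$. Given a starting value $\tilde\theta$, let $\hat\theta_w$ minimize $|\Psi_w(\vartheta)|$ over $|\vartheta-\tilde\theta|\le\Delta_n$. Section 3 supplies a starting value meeting the next hypothesis.

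**COROLLARY 1.** *Along a regular sequence as in Theorem 1, suppose that $n^\tau h_*=O(h)$, that $M(w)$ is nonsingular and that $\tilde\theta-\theta=o_p(\Delta_n)$. Then $r_n(\hat\theta_w-\theta)=M(w)^{-1}\Psi_w^0/\rho_n+o_p(1)$, which is asymptotically normal with covariance*

$$\Omega(w)=M(w)^{-1}\Gamma(w)M(w)^{-1}.$$

PROOF. Since $h^{s-1}=O(a)$, we have $r_n^{-2}=O(n^{-1}h^{2-2s}+n^{-2}h^{1-4s})=O(h_*^2)$. Put $\delta^*=a^{-2}M_n^{-1}\Psi_w^0=O_p(1/r_n)$. Then $\theta+\delta^*$ lies in the search region with probability tending to one. On that region the remainder in Theorem 1 is $o_p(\rho_n+a^2|\delta|)$. Hence $|\Psi_w(\hat\theta_w)|\le|\Psi_w(\theta+\delta^*)|=o_p(\rho_n)$, and a second use of the theorem gives $\hat\theta_w-\theta-\delta^*=o_p(1/r_n)$. □

We now describe the best possible risk. Take $v=v_0$. For continuous $\phi\ge0$ with compact support in $I\times(0,\infty)$, define, with $0/0=0$,

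$$J_\zeta(\phi)=\iint\frac{\Sigma\gamma}{v}\,\frac{\phi^2}{(1-\zeta)\phi+\zeta N}\,du\,d\omega .$$

For $\zeta=0$ this is the classical information, and we extend it to measures, and to general $v$, by $J_0(\nu)=\int\Sigma\gamma v^{-1}d\nu$. Let $\Phi$ be the set of $\phi$ with

$$\iint\phi<B^2,\qquad \iint\omega^{2s-2}\phi<L,\qquad \operatorname{tr}J_0(\phi)^{-1}<1. \tag{2.4}$$

From now on $B$ is large enough that $\Phi$ is nonempty. Put

$$R(\zeta)=\sup_{\phi\in\Phi}\operatorname{tr}J_\zeta(\phi)^{-1}.$$

Our main result is the following.

**THEOREM 2.** *Suppose conditions C hold, $a_n\to0$ and*

$$a_n\ge(n^\tau h_*)^{s-1}. \tag{2.5}$$

*Define $z_n$ and $r_n$ by (2.2) with $h=a_n^{1/(s-1)}$, and suppose $z_n/(1+z_n)\to\zeta$.*

(a) *For each $\eta>0$ there are a finite list of filters and a constant $\lambda>0$, not depending on the sequence $a_n$, for which the estimator $\hat\theta$ of Section 3 satisfies, for every $K$,*

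$$\limsup_n\ \sup_{\mathcal P_n}E\min\{K,r_n^2|\hat\theta-\theta|^2\}\le R(\zeta)+\eta .$$

(b) *If* (E) *holds, then, with the infimum over all estimators,*

$$\lim_{K\to\infty}\liminf_n\ \inf_{\bar\theta}\sup_{\mathcal P_n}E\min\{K,r_n^2|\bar\theta-\theta|^2\}\ge R(\zeta).$$

*Moreover $R(0)=1$, and $1-\zeta<R(\zeta)<\infty$ for $0<\zeta\le1$.*

The ratio of the minimax risk to the classical value $1/(na_n^2)$ therefore tends to $R(\zeta)/(1-\zeta)$.

**COROLLARY 2.** *Suppose C,* (E) *and* (2.5) *hold; $a_n$ need not tend to zero. There is an estimator with*

$$n^{1/2}A^{-1/2}(\hat\theta-\theta)\to\mathcal N(0,I_d)$$

*in distribution, uniformly over $\mathcal P_n$, if and only if $a_nn^{(s-1)/(2s+1)}\to\infty$. Sufficiency does not require* (E).

PROOF. Sufficiency is proved with Theorem 2(a). If the condition fails, there is a subsequence with $a_n\to0$ and $\zeta>0$. Along it, uniform normality would bound the limiting risk in Theorem 2(b) by $1-\zeta$, which is less than $R(\zeta)$. □

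The constant simplifies when $\Sigma(u)$ is proportional to a fixed matrix, as it is for $d=1$ and for elliptical designs.

**COROLLARY 3.** *Suppose $\Sigma(u)=\varsigma(u)\Sigma_0$ with $\operatorname{tr}\Sigma_0^{-1}=1$. Put $q=\varsigma\gamma/v_0$ and $R_\infty=\lim_{B\to\infty}R$. For $0<\zeta\le1$,*

$$\frac1{R_\infty(\zeta)}=\max_{\substack{\alpha,\beta\ge0\\(1-\zeta)\alpha\le1}}\Big\{\alpha-\beta L-\frac\zeta\pi\iint\varsigma\,\omega^2w_{\alpha\beta}^2\Big\},$$

*where $w_{\alpha\beta}=y/[1+\{1-(1-\zeta)y\}^{1/2}]$ and $y=(\alpha-\beta\omega^{2s-2}/q)_+$. In particular,*

$$R_\infty(1)=\frac{4s-1}{6\pi(2s+1)}\Big\{\frac{(4s-1)L}3\Big\}^{3/(2s-2)}\int_I\varsigma\,q^{3/(2s-2)}\,du .$$

PROOF. The number $1/R_\infty$ is the infimum of the convex functional $\iint q\phi^2/\{(1-\zeta)\phi+\zeta N\}$ subject to $\iint q\phi>1$ and $\iint\omega^{2s-2}\phi<L$. The problem is strictly feasible, so Lagrange duality applies, with multipliers $\alpha$ and $\beta$.

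If $(1-\zeta)\alpha>1$, the Lagrangian is unbounded below. Otherwise, differentiation shows that the pointwise infimum of its integrand is $-\zeta qNw_{\alpha\beta}^2$. Truncated minimizers approach the integral of this quantity, and $qN=\varsigma\omega^2/\pi$. This gives the first formula. For $\zeta=1$, use

$$\int_0^1x^2(1-x^{2s-2})^2dx=\frac{8(s-1)^2}{3(2s+1)(4s-1)}$$

and maximize over $\alpha$ with $\alpha/\beta$ fixed. The best ratio is $\alpha/\beta=(4s-1)L/3$, which gives the second. □

The weights $w_{\alpha\beta}$ range from those of Pinsker (1980) for estimation, at $(1-\zeta)\alpha=1$, to those of Ermakov (1990) for detection, at $\zeta=1$. Finally, the exponent in (2.5) cannot be improved.

**THEOREM 3.** *Suppose C and* (E) *hold and $a_n=o(h_*^{s-1})$. For every sufficiently small $r>0$,*

$$\liminf_n\ \inf_{\bar\theta}\sup_{\mathcal P(a_n,r)}P(|\bar\theta-\theta|\ge r)\ge\tfrac12 .$$

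## 3. Implementation

The procedure uses $s$, $\tau$, a finite list of filters and a constant $\lambda>0$. It does not use $a_n$. Below, $e_j$ is the $j$th coordinate vector, and undefined quantities may be set arbitrarily.

(a) Set aside $m=\lceil n/\log n\rceil$ observations. At a trial value $\vartheta$, group them by binning $U_i(\vartheta)$ at width $h_*$. Pool those alone in their bins into one further group, discarding that group if it has one member. Let $W(\vartheta)$ be $m^{-1}$ times the sum, over groups, of the group size times the unbiased sample variance of $Y$. Let $\tilde\theta$ minimize $W$ over $\Theta$.

(b) Put

$$\tilde a^2=\frac{W(\tilde\theta+\Delta_ne_1)-W(\tilde\theta)}{\Delta_n^2},\qquad \tilde h=\min\Big\{\tilde a^{1/(s-1)},\frac1{\log n}\Big\},\qquad \tilde\rho^2=\frac{\tilde a^2}n+\frac1{n^2\tilde h^3}.$$

(c) Use the other observations, whose number we again call $n$, with bandwidth $\tilde h$. For each listed filter compute $\hat\theta_w$, the matrix $\hat M_w$ with columns $\{\Psi_w(\tilde\theta)-\Psi_w(\tilde\theta+\Delta_ne_j)\}/\Delta_n$, and, with bins formed at $\tilde\theta$,

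$$\hat\Gamma_w=n^{-2}\sum_i\hat c_{l(i)}^2\tilde Z_i\tilde Z_i^T(Y_i-\bar Y_{l(i)})^2 .$$

(d) Put $\hat r_w=\operatorname{tr}\{\hat M_w^{-1}(\hat\Gamma_w+\lambda\tilde\rho^2I_d)\hat M_w^{-T}\}$, with $\hat r_w=\infty$ if $\hat M_w$ is singular. Let $\hat\theta$ be the average of the $\hat\theta_w$ with weights proportional to $\{(1+\lambda)\min_{w'}\hat r_{w'}-\hat r_w\}_+$.

By Lemma 3, $\hat M_w^{-1}\hat\Gamma_w\hat M_w^{-T}$ gives valid Wald regions for a single filter under the conditions of Corollary 1. This includes the cases in which $A/n$ is the wrong covariance.

## 4. Discussion

With four derivatives, as in Weisberg and Welsh (1994), the efficient limit is uniformly attainable for $a_n\gg n^{-1/3}$, and consistency is lost for $a_n\ll n^{-6/17}$. Both thresholds lie far above the value $n^{-1/2}$ suggested by the information matrix.

Our conditions and theirs are not nested. We need less smoothness of the link and the design, but we require bounded covariates with convex support, and our estimating function differs from theirs.

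The list of filters in Theorem 2 comes from a compactness argument. It depends on $\eta$ and on the fixed ingredients of conditions C, including the design law, though not on $n$, $a_n$ or the law in $\mathcal P_n$. Step (a) is an exhaustive search and is practical only for small $d$. We do not treat unknown $s$, or links within a factor $n^{o(1)}$ of the consistency threshold.

## APPENDIX

We argue along an arbitrary sequence of laws in $\mathcal P_n$, which gives uniformity. The sign $\lesssim$ means inequality up to a constant. We write $x\prec y$, or $x=O_\prec(y)$, if for each $\eta>0$, with probability tending to one, $|x|\le n^\eta y$ simultaneously for all trial values and bins. Interpolation between the bounds in (v) gives

$$\|g''\|\lesssim a^{1-1/(s-1)}. \tag{A.1}$$

We use three published results.

1. For independent centered $\varepsilon_i$ with uniformly bounded moments of every order, each $L^k$ norm of $\sum b_i\varepsilon_i$ is $O(|b|)$, and each $L^k$ norm of $\varepsilon^TQ\varepsilon-E\varepsilon^TQ\varepsilon$ is $O(\|Q\|_F)$ [Whittle (1960)]. By Markov's inequality these bounds hold, in the sense of $\prec$, for polynomially many forms at once.

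2. Consider multilinear polynomials of degree at most two and bounded variance, in independent standardized variables with bounded third moments. Suppose that the sum of squared coefficients involving any one variable tends to zero uniformly. Then replacing the variables by standard normals does not change the limit law [Mossel, O'Donnell and Oleszkiewicz (2010)].

3. In a smooth parametric model with information $\mathcal I$, under a smooth compactly supported prior with information $\mathcal I_\pi$, the Bayes mean squared error matrix is at least $(E\mathcal I+\mathcal I_\pi)^{-1}$. This is the van Trees inequality [see Gill and Levit (1995)].

Given the covariates, the assignment of observations to bins of width $b$ or $h_*$ changes only when $\vartheta$ crosses one of polynomially many hyperplanes. There are thus polynomially many assignments, and Whittle's bounds apply uniformly in $\vartheta$.

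**LEMMA 1.** *Let $F$ range over polynomially many deterministic functions of $X$ with a common bound. Let $1_l$ indicate that $U(\vartheta)$ lies in bin $l$, of width $b$ or $h_*$. Uniformly over $\vartheta\in\Theta$,*

$$\sum_iF(X_i)1_l(X_i)-nE(F1_l)\prec\{nE(F^21_l)\}^{1/2}+1 .$$

PROOF. On a grid of mesh $n^{-2}$ in $\Theta$, use Bernstein's inequality and a union bound. Rounding $\vartheta$ to the grid affects only observations whose index at the grid point is within $O(n^{-2})$ of an end of the bin. The index densities are bounded, so this event has probability $O(n^{-2})$ and the number of such observations is $\prec1$. □

**LEMMA 2.** *Every sequence as in Theorem 1 has a regular subsequence. If $h\le a^{1/(s-1)}$, its measure $\nu$ satisfies* (2.4) *with weak inequalities.*

PROOF. The links are bounded and equicontinuous, which deals with $v$. For $\nu$ we use the construction of semiclassical measures [Lions and Paul (1993)]. Let $F=g'/a$ and $p_u(x)=h^{-1/4}p\{(x-u)/h^{1/2}\}$, where $p\in C_c^\infty$ and $\int p^2=1$. Let $\nu_n$ have density $(2\pi h)^{-1}|\widehat{Fp_u}(\omega/h)|^2$ on $\mathbb R^2$. Its mass is $\|F\|^2\le B^2$.

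The $\omega$-marginal of $\nu_n$ is the rescaled spectral measure of $F$, convolved with a probability measure shrinking to zero. That spectral measure has absolute moment of order $2s-2$ at most $Lh^{2s-2}/a^2$. The marginals are therefore tight. Take a vague subsequential limit and fold it onto $\omega\ge0$.

By Plancherel's identity,

$$\int\psi\hat k_1\hat k_2\,d\nu_n=\int\psi(u)\langle k_{1h}*(Fp_u),k_{2h}*(Fp_u)\rangle\,du.$$

Moving $p_u$ outside the convolutions costs $O(h^{1/2})$, since $\int|p_u(x)-p_u(y)|^2du\lesssim|x-y|^2/h$. Also $\int\psi(u)p_u(x)^2du\to\psi(x)$ uniformly. This proves (2.3). Since $\Sigma_\theta\gamma_\theta\to\Sigma\gamma$ uniformly, (2.3) gives $a^{-2}A^{-1}\to J_0(\nu)$, and the last constraint follows. □

### Proof of Theorem 1

Let $\vartheta=\theta+\delta$, $\bar\delta=b(1+\lceil|\delta|/b\rceil)$ and $t=\bar\delta/h+n^{-1/6}$. Then $t\lesssim|\delta|/h+n^{-1/6}$. Only bins within $O(h)$ of the $u$-support of $k$ matter, and these lie in a compact subset of $I$. By Lemma 1 and (iii), their counts satisfy $n_l\asymp nb$ with probability tending to one, and

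$$n_{l(i)}/(nb)-\gamma_\theta(U_i)\prec t,\qquad \tilde Z_i-\xi_i\prec t. \tag{A.2}$$

For a large constant $C$, put

$$G_l=\int_{|u-u_l|\le C\bar\delta}|g'|,\qquad H_l=\frac1h\int_{|u-u_l|\le Ch}|g'|,\qquad \|x\|_b^2=b\sum_lx_l^2 .$$

The Cauchy–Schwarz inequality gives $\|G\|_b\lesssim a\bar\delta$ and $\|H\|_b\lesssim a$. For an observation in bin $l$,

$$|g(U_i)-g(u_l)|\le G_l,\qquad |c(U_i)|\lesssim H_l,\qquad |c(U_i)-c(u_l)|\lesssim tH_l. \tag{A.3}$$

Write $\hat c_l=\bar c_l+c_l^\varepsilon$ for the parts due to $g(U_j)$ and to $\varepsilon_j$. The matrix $\{b\kappa(u_l,u_m)\}$ has absolute row and column sums $O(1/h)$, and hence operator norm $O(1/h)$. Its rows sum to zero. The function $\kappa(u_l,x)\{g(x)-g(u_l)\}$ has total variation $O(H_l/h)$, so its Riemann sum differs from its integral $c(u_l)$ by $O(bH_l/h)$. Therefore

$$\|\bar c-c(u_\cdot)\|_b\lesssim h^{-1}\|G\|_b+(b/h)\|H\|_b\lesssim at. \tag{A.4}$$

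Let $D_l=n^{-1}\sum_{l(i)=l}\tilde Z_i\{g(U_i)-g(u_l)\}$, so that $|D_l|\lesssim bG_l$. Since the $\tilde Z_i$ sum to zero in each bin, $\Psi_w(\vartheta)=T_1+T_2+T_3+T_4$, where

$$T_1=\sum_l\bar c_lD_l,\quad T_2=\sum_lc_l^\varepsilon D_l,\quad T_3=\frac1n\sum_i\bar c_{l(i)}\tilde Z_i\varepsilon_i,\quad T_4=\frac1n\sum_ic^\varepsilon_{l(i)}\tilde Z_i\varepsilon_i .$$

For $T_1$, apply Lemma 1 to $\xi\{g(U)-g(u_l)\}/G_l$, restricted to $|U-u_l|\le C\bar\delta$; bins with $G_l=0$ contribute nothing. With (A.2) this gives

$$D_l-E[\xi\{g(U)-g(u_l)\}1_l]\prec tbG_l.$$

By (A.3) and (A.4),

$$T_1=E[c(U)\xi\{g(U)-g(U^\flat)\}]+O_\prec(a^2\bar\delta t),$$

where $U^\flat$ is the left end of the bin containing $U(\vartheta)$. In $L^2(P)$, $g(U^\flat)-g\{U(\vartheta)\}$ is $O(ab)$. By (A.1) and the bounded index densities, $g\{U(\vartheta)\}-g(U)-g'(U)\delta^TZ$ is $O(a|\delta|^2/h)$. Since $a^2b\le\rho_nn^{-1/6}$,

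$$T_1+a^2M_n\delta\prec(\rho_n+a^2|\delta|)t.$$

For the other terms, condition on the covariates and use Whittle's bounds. The term $T_2$ is linear in the errors. Its coefficient vector has norm at most a constant times

$$(nb)^{-1/2}h^{-1}\Big(\sum_l|D_l|^2\Big)^{1/2}\lesssim n^{-1/2}at .$$

By (A.2)–(A.4), the difference between $T_3$ and the linear part of $\Psi_w^0$ has coefficient norm $\prec n^{-1/2}at$.

In $T_4$ the coefficient of $\varepsilon_i\varepsilon_j$ is $b\tilde Z_i\kappa(u_{l(i)},u_{l(j)})/(nn_{l(j)})$, which vanishes for $i=j$. It differs from the coefficient in $\Psi_w^0$ by $O_\prec(tn^{-2}h^{-2})$. Only $O(n^2h)$ pairs contribute, so the difference has Frobenius norm $\prec tn^{-1}h^{-3/2}$. All three bounds are at most $\rho_nt$ in order, and the expansion follows.

Along a regular sequence, $M_n\to M(w)$ by (2.3). The covariance of $\Psi_w^0$ given the covariates is

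$$\frac1{n^2}\sum_ic_i^2v_i\xi_i\xi_i^T+\frac1{n^4}\sum_{i\ne j}v_iv_j\Big(\frac{\kappa_{ij}^2\xi_i\xi_i^T}{\gamma_j^2}+\frac{\kappa_{ij}\kappa_{ji}\xi_i\xi_j^T}{\gamma_i\gamma_j}\Big),$$

where subscripts denote evaluation at $U_i$ and $U_j$. The last summand has mean zero because $E(\xi\mid U)=0$. Also

$$\int\kappa(u,x)^2dx=\frac1{\pi h^3}\int\omega^2w(u,\omega)^2d\omega. \tag{A.5}$$

Hence the conditional covariance has mean $\rho_n^2\{\Gamma(w)+o(1)\}$. Its variance is $O\{\rho_n^4/(nh)\}$, because $c^2\lesssim a^2/h$ and $|\kappa_{ij}|\lesssim h^{-2}1\{|U_i-U_j|\le Ch\}$.

The linear coefficients of $\Psi_w^0$ are $O(an^{-1}h^{-1/2})=o(\rho_n)$. The quadratic part has operator norm $O_p\{1/(nh)\}=o_p(\rho_n)$. By the second quoted result we may take the errors to be normal. Diagonalizing the symmetrized quadratic form then shows that all normalized cumulants of order above two tend to zero. The same argument applies to any linear combination of coordinates and filters. □

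### Auxiliary results for Theorem 2

**LEMMA 3.** *Under the conditions of Corollary 1, with $\tilde\theta$ independent of the sample and $M(w)$ possibly singular, $\hat M_w/a^2\to M(w)$ and $\hat\Gamma_w/\rho_n^2\to\Gamma(w)$ in probability.*

PROOF. The first claim follows from Theorem 1, since $\rho_n=o(a^2\Delta_n)$. For the second, condition on $\tilde\theta$. Lemma 1, Whittle's bounds and $\max_lG_l\to0$ give, uniformly over the relevant bins,

$$\frac1{nb}\sum_{l(i)=l}\tilde Z_i\tilde Z_i^T(Y_i-\bar Y_l)^2=(v\Sigma\gamma)(u_l)+o_p(1).$$

It remains to evaluate $b\sum_l\psi(u_l)(\bar c_l+c_l^\varepsilon)^2$ for continuous $\psi$. By (A.3), (A.4) and (2.3), the part in $\bar c_l^2$ is $a^2\{\int\psi w^2d\nu+o_p(1)\}$.

By (A.2) and (A.5), the part in $(c_l^\varepsilon)^2$ has conditional mean $a^2z_n\{\iint\psi w^2N+o_p(1)\}$. Its matrix has operator norm $O\{1/(nh^2)\}$ and trace norm $O\{1/(nh^3)\}$, so its standard deviation is $O(h^{1/2}a^2z_n)$. The cross term is centered, with standard deviation $O(an^{-1/2}h^{-1})=o\{a^2(1+z_n)\}$. □

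**LEMMA 4.** *Under C and* (2.5), *$\tilde\theta-\theta\prec h_*$. With probability tending to one, $\tilde a/a$ lies in a fixed compact subset of $(0,\infty)$.*

PROOF. Put $h_a=a^{1/(s-1)}$, $\delta=\vartheta-\theta$ and $\Lambda(\vartheta)=E\operatorname{Var}\{g(U)\mid U(\vartheta)\}$. We first show that

$$\Lambda(\vartheta)\gtrsim a^2\min(|\delta|,h_a)^2,\qquad\vartheta\in\Theta. \tag{A.6}$$

We have $A^{-1}\succeq a^2I_d$ and $\|g'\|\le Ba$, and $\gamma_\theta$ is small outside a large compact subinterval of $I$. Hence $\int_{I_0}g'^2\gtrsim a^2$ for a fixed compact interval $I_0\subset I$. By convexity, there is a compact set in the interior of the support of $X$ whose sections $\{U=u\}$, $u\in I_0$, have volume bounded below.

Translate $(U,Z)$ by $(-x,x\delta/|\delta|^2)$. This preserves $U(\vartheta)$ and Lebesgue measure. If $x/|\delta|$ is below a small constant, the density of $X$ is bounded below on both the set and its translate. Comparing $g(U)$ at the two points with their common value of $E\{g(U)\mid U(\vartheta)\}$ gives

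$$\int_{I_0}\{g(u)-g(u-x)\}^2du\lesssim\Lambda(\vartheta).$$

The square root of the left side is at least $x\|g'\|_{L^2(I_0)}-x^2\|g''\|/2$. Taking $x$ to be a small multiple of $\min(|\delta|,h_a)$ and using (A.1) proves (A.6).

Next, $mW=Y^TQY$, where $0\preceq Q\preceq2I_m$. All but at most one diagonal entry of $Q$ equal one, and its off-diagonal part has Frobenius norm $O(h_*^{-1/2})$. Let $S(\vartheta)$ be $W(\vartheta)$ with $Y_i$ replaced by $g(U_i)$. Whittle's bounds give

$$W-\frac1m\sum_i\varepsilon_i^2-S\prec(S/m)^{1/2}+m^{-1}h_*^{-1/2},$$

and $m^{-1}h_*^{-1/2}\prec h_*^{2s}\le a^2h_*^2$.

With probability tending to one all bin counts are $O(mh_*)$. The argument for $G_l$ above then gives $S\lesssim a^2(|\delta|+h_*)^2$. Here the pooled group contributes $O\{a^2/(mh_*)\}$, which is smaller because $mh_*^3\to\infty$.

For a lower bound, apply Lemma 1 to $\{g(U)-y\}^2/a^2$, with $y$ on a grid of mesh $a/n$ in $[y_0-Ba,y_0+Ba]$. In each bin, the sum of squares about any such $y$ is at least half its expectation less $O_\prec(a^2)$. Rounding the bin mean to the grid costs $O(a^2)$. Summing over bins gives $S\ge\Lambda/2-O_\prec(a^2h_*^2)$.

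Altogether, for constants $c_1,c_2>0$,

$$c_1a^2\min(|\delta|,h_a)^2-O_\prec(a^2h_*^2)\le W(\vartheta)-\frac1m\sum_i\varepsilon_i^2\le c_2a^2|\delta|^2+O_\prec(a^2h_*^2).$$

Since $h_a\ge n^\tau h_*$, comparison of $\tilde\theta$ with $\theta$ proves the first claim. Evaluation at $\tilde\theta$ and $\tilde\theta+\Delta_ne_1$ proves the second. □

**LEMMA 5.** *$R$ is bounded. If $\nu$ satisfies* (2.4) *with weak inequalities and $v=v_0$, then $\inf_w\operatorname{tr}\Omega(w)\le R(\zeta)$, the infimum being over filters with $M(w)$ nonsingular. If $\zeta=0$, the infimum is at most $\operatorname{tr}J_0(\nu)^{-1}$ for any continuous positive $v$.*

PROOF. Suppose $\phi$ satisfies (2.4) with all three bounds doubled. The contribution to $J_0(\phi)$ from large $\omega$, or from $u$ near the ends of $I$, is uniformly small. So $\phi$ has mass bounded below on a fixed compact subset of $I\times[0,\infty)$. The Cauchy–Schwarz inequality on that set gives $J_\zeta(\phi)\succeq c_3I_d$ with a fixed $c_3>0$. Thus $R$ is bounded.

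Fix $\phi_0\in\Phi$ and a small $x>0$. If $\phi$ violates (2.4) by sufficiently little, then $\phi_x=(1-x)\phi+x\phi_0\in\Phi$, since the constraints are convex. Convexity of the integrand of $J_\zeta$ gives

$$J_\zeta(\phi_x)\preceq J_\zeta(\phi)+xJ_\zeta(\phi_0)\preceq(1+Cx)J_\zeta(\phi).$$

It follows that

$$\operatorname{tr}J_\zeta(\phi)^{-1}\le R(\zeta)+o(1)\quad\text{as the violation tends to zero}. \tag{A.7}$$

Fourier transforms of even functions in $C_c^\infty$ are dense among even Schwartz functions. Every continuous function of compact support in $I\times[0,\infty)$ is therefore a limit of filters, uniformly with weight $1+\omega^2$. So we may allow such functions as $w$.

Let $0\le\psi\le1$ be such a function, equal to one on a large compact set. For $\zeta=0$ take $w=\psi/v$. As $\psi\uparrow1$, both $M(w)$ and $\Gamma(w)$ tend to $J_0(\nu)$. Scaling $\phi_0$ down shows that $R(0)=1$, which settles this case.

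For $\zeta>0$, let $(x_1,x_2)$ be random with a smooth density on $[-\eta,\eta]\times[\eta,2\eta]$. Let $\phi$ be the density of $\psi\nu$ convolved with this law, and put

$$w_\phi=\frac{\phi}{v\{(1-\zeta)\phi+\zeta N\}},\qquad w(u,\omega)=\psi(u,\omega)\,Ew_\phi(u+x_1,\omega+x_2).$$

As $\eta\to0$, the shift changes $\Sigma$ and $\gamma$ by factors $1+o(1)$ on the support of $\psi$, and it increases $\omega$. Jensen's inequality gives $w^2\le\psi Ew_\phi(u+x_1,\omega+x_2)^2$. Consequently

$$M(w)\succeq\{1-o(1)\}J_\zeta(\phi),\qquad \Gamma(w)\preceq\{1+o(1)\}J_\zeta(\phi).$$

Thus $\Omega(w)\preceq\{1+o(1)\}M(w)^{-1}\preceq\{1+o(1)\}J_\zeta(\phi)^{-1}$. Let $\eta\to0$, then $\psi\uparrow1$, and use (A.7). □

### Proof of Theorem 2(a) and of sufficiency in Corollary 2

We first finish the claims about $R$. Scale $\phi_0$ down until $\operatorname{tr}J_0(\phi_0)^{-1}=1$; the result is a limit of multiples lying in $\Phi$. For $\zeta>0$, the matrix $J_0(\phi_0)-(1-\zeta)J_\zeta(\phi_0)$ is positive definite. Hence $R(\zeta)>1-\zeta$.

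Use the reference bandwidth $h=\min\{a^{1/(s-1)},1/\log n\}$. Where this differs from $a^{1/(s-1)}$, both versions of $z_n$ tend to zero. By Lemma 4 we may condition on the first subsample and suppose that $\tilde\theta-\theta=o(\Delta_n)$, and that $\tilde h/h$ and $\tilde\rho/\rho_n$ lie in a fixed compact interval of $(0,\infty)$. Using $w$ at bandwidth $th$ is the same as using $w^t(u,\omega)=w(u,t\omega)$ at bandwidth $h$.

Consider two sets of limit points $(\nu,v,\zeta,t)$. In both, $\nu$ is a measure on $\bar I\times[0,\infty)$ satisfying (2.4) weakly, and $t$ lies in the compact interval just described.

- In the first, $v=v_0$ and $\zeta\in[0,1]$, and the target is $R(\zeta)$.
- In the second, $\zeta=0$ and $v$ ranges over the uniform closure on $\bar I$ of the possible variance functions, and the target is $\operatorname{tr}J_0(\nu)^{-1}$.

Both sets are compact under weak convergence of $\nu$, and $M(w^t)$ and $\Gamma(w^t)$ are continuous on them. The targets are lower semicontinuous, $R$ being a supremum of continuous functions. Lemma 5 and a finite covering give a finite list with the following property. At every limit point, some listed $w$ has $\operatorname{tr}\Omega(w^t)$ at most the target plus $\eta/2$, with $M(w^t)^{-1}$ uniformly bounded.

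From any sequence of laws and conditioned values, extract a regular subsequence along which $\tilde h/h\to t$ and $\tilde\rho^2/\rho_n^2\to t'>0$. By Lemma 3,

$$r_n^2\hat r_w\to\operatorname{tr}\Omega(w^t)+\lambda t'\operatorname{tr}M(w^t)^{-2}$$

in probability, the limit being infinite when $M(w^t)$ is singular. The weights in step (d) therefore converge to constants $\pi_w$, and filters with singular $M(w^t)$ have weight zero with probability tending to one.

By Theorem 1 and Corollary 1, $r_n(\hat\theta-\theta)\to\mathcal N(0,\Omega)$ for some $\Omega$. Convexity gives $\operatorname{tr}\Omega\le\sum_w\pi_w\operatorname{tr}\Omega(w^t)$. For $\lambda$ small enough, uniformly over the limit points, this is at most the target plus $\eta$. This proves (a).

Under the condition of Corollary 2 we have $\zeta=0$. Put $F=\sum_w\pi_wM(w^t)^{-1}w^t$ and $J=J_0(\nu)$. Then $\int F\Sigma\gamma\,d\nu=I_d$, so

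$$\Omega-J^{-1}=\int(F-J^{-1}/v)\,v\Sigma\gamma\,(F-J^{-1}/v)^Td\nu\succeq0 .$$

Its trace is at most $\eta$. Also $a^2A\to J^{-1}$, and $J$ is uniformly bounded. The limit superior of the bounded Lipschitz distance between the law of $n^{1/2}A^{-1/2}(\hat\theta-\theta)$ and $\mathcal N(0,I_d)$, maximized over $\mathcal P_n$, therefore tends to zero with $\eta$. Letting $\eta=\eta_n\to0$ slowly enough gives the required estimator. □

### Proof of Theorem 2(b)

Let the responses follow the family in (E). Put $h=a^{1/(s-1)}$. By (2.5),

$$z_n\le h^{-1/2},\qquad 1/r_n=O(h_*)=o(h). \tag{A.8}$$

*The prior.* We use localized trigonometric series, as in Golubev and Nussbaum (1990). Fix $\phi\in\Phi$ and a small $\eta>0$. Cover the $u$-support of $\phi$ by adjacent intervals of length $\eta$ in $I$, with centers $x_j$. Let $0\le\chi_j\le1$ be smooth, supported inside the $j$th interval, and equal to one on all but a fraction $\eta$ of it. Put $\omega_k=2\pi kh/\eta$ and

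$$f(u)=\sum_{j,\,k\ge1}\sigma_{jk}\chi_j(u)\Big(\frac2\eta\Big)^{1/2}\Big\{\alpha_{jk}\cos\frac{\omega_ku}h+\alpha'_{jk}\sin\frac{\omega_ku}h\Big\},\qquad \sigma_{jk}^2=\frac{\pi a^2h^3\phi(x_j,\omega_k)}{\omega_k^2}.$$

The coefficients are independent with a common even density. It is the standard normal density multiplied by the square of a smooth cutoff at $\pm\log(1/h)$, and renormalized. Its variance and information are $1+O(h^2)$.

There are $O(1/h)$ nonzero terms. Hence $\|f\|_\infty\le a\epsilon_h$, where $\epsilon_h=Ch^{1/2}\log(1/h)$, and every moment norm of $f'(u)$ under the prior is $O(a)$.

Independently, let $\delta=\theta-\theta_0$ have a smooth density on the ball of radius $D/r_n$, with information $O(r_n^2/D^2)$. Take a compactly supported Lipschitz function equal to $\mu$ near the chosen intervals, and mollify it at scale $h$ to get $\tilde\mu$. Then $\tilde\mu-\mu=O(h)$ there, and $\tilde\mu^{(k)}=O(h^{1-k})$ for $k\ge1$. Define

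$$g(u)=y_0+f\{u-\delta^T\tilde\mu(u)\}.$$

*Membership in $\mathcal P_n$.* Let $\phi_\eta(u,\omega)=\sum_j\chi_j(u)^2\phi(x_j,\omega)$. By Riemann sums, the expectations of

$$a^{-2}\|f'\|^2,\qquad \|f^{(s)}\|^2,\qquad a^{-2}\int f'^2\Sigma\gamma/v_0$$

tend to $\iint\phi_\eta$, $\iint\omega^{2s-2}\phi_\eta$ and $J_0(\phi_\eta)$. Each is a quadratic form in $O(1/h)$ independent coefficients with operator norm $O(h)$; for fractional $s$ this bound follows by interpolation. So each converges in probability.

The chain rule gives $\|(g-f)^{(k)}\|=O_p(ah^{1-k}|\delta|/h)$ for every integer $k\ge1$, and interpolation extends this to $k=s$. By (A.8), passing from $f$ to $g$ does not change the three limits. The inequalities (2.4) are strict, so for small $\eta$ the law drawn from the prior lies in $\mathcal P_n$ with probability tending to one.

*The marginal information.* Fix $\theta$ in the support of the prior, and let $\mathcal I(\theta)$ be the information after $f$ is integrated out. Put $U_i^*=U_i-\delta^T\tilde\mu(U_i)$. Where $f'(U_i^*)\neq0$, the gradient of $U_i^*$ in $\theta$ is $\xi_i+O(h)$. The marginal score is the conditional expectation, given the data, of the score for known $f$. It therefore equals

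$$\sum_i\xi_is_i+O_{L^2}(n^{1/2}ah),\qquad s_i=E\{f'(U_i^*)\varepsilon_i/v(U_i)\mid\text{data}\}.$$

The posterior of $f$ depends only on the pairs $(U_j,Y_j)$. Given these pairs, the $\xi_i$ are independent and centered. So the displayed sum has covariance $nE\{\Sigma_\theta(U_1)s_1^2\}$.

Let $F(u)$ be the posterior mean of $f'(u)$ given observations $2,\dots,n$. On $|Y_1|\le1/\epsilon_h$, the likelihood ratio of the first response against mean $y_0$ is $1+O\{\epsilon_h(1+|Y_1|)\}$ and is bounded away from zero. Also $\varepsilon_1/v(U_1)=(Y_1-y_0)/v_0+O\{\epsilon_h(1+|Y_1|)\}$. The complementary event has probability $O(\epsilon_h^k)$ for every $k$. Bayes' formula and Hölder's inequality give

$$s_1=F(U_1^*)(Y_1-y_0)/v_0+O_{L^2}(a\epsilon_h). \tag{A.9}$$

Given $U_1$ and the other observations, $(Y_1-y_0)^2$ has mean $v_0+o(1)$ uniformly.

To bound $F$, apply the van Trees inequality to the unstandardized coefficients of $f$. The trigonometric functions are orthonormal on each interval, and $\chi_j\le1$. The data information for these coefficients is thus at most the diagonal matrix with entries $\iota_j=(1+\eta')n\gamma(x_j)/v_0$, where $\eta'\to0$ with $\eta$. Since $EF(u)^2$ is the prior variance of $f'(u)$ minus its Bayes risk, for $u$ in the $j$th interval we obtain

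$$EF(u)^2\le\{1+o(1)\}\frac2\eta\sum_k\frac{\omega_k^2}{h^2}\,\frac{\sigma_{jk}^4\iota_j}{1+\sigma_{jk}^2\iota_j}+O(a^2h^2).$$

Now $\sigma_{jk}^2\iota_j=(1+\eta')\phi/(z_nN)$, evaluated at $(x_j,\omega_k)$, and the $\omega_k$ have spacing $2\pi h/\eta$. Therefore

$$\frac{1+z_n}{a^2}EF(u)^2\le(1+\eta')\int\frac{\phi^2}{(1-\zeta)\phi+\zeta N}(x_j,\omega)\,d\omega+o(1).$$

By (A.8), $na^2\epsilon_h^2=o(r_n^2)$, so the errors in the score and in (A.9) are negligible. Uniformly in $\theta$, for large $n$,

$$r_n^{-2}\mathcal I(\theta)\preceq J_\zeta(\phi)+\eta''I_d,$$

where $\eta''\to0$ with $\eta$.

*Conclusion.* Project any estimator onto the ball carrying the prior of $\theta$. Its normalized loss is then at most $\min\{4D^2,r_n^2|\bar\theta-\theta|^2\}$. Laws outside $\mathcal P_n$ contribute $o(1)$ to this bounded Bayes risk. For $K\ge4D^2$, a second use of the van Trees inequality bounds the limit inferior in (b) below by

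$$\operatorname{tr}\{J_\zeta(\phi)+(\eta''+CD^{-2})I_d\}^{-1}.$$

Let $D\to\infty$ and $\eta\to0$, and take the supremum over $\phi\in\Phi$. □

### Proof of Theorem 3

We use the random sign argument of nonparametric testing [Ingster and Suslina (2003)]. Take $\phi_0\in\Phi$, put $e(u)=\int\phi_0(u,\omega)\,d\omega$, and choose $\psi\in C_c^\infty(0,1)$ with $\int\psi'^2=1$. For $h=Da^{1/(s-1)}$ and independent random signs $\alpha_l$, let

$$f(u)=ah\sum_l\alpha_le(lh)^{1/2}\psi(u/h-l),\qquad g=y_0+f.$$

Whatever the signs, $a^{-2}f'^2\to e$ weakly as measures, $\|f\|_\infty=O(ah)$, and $\|f^{(s)}\|\le CD^{1-s}$ by interpolation. Fix $D$ large and $r$ small. For large $n$, all the resulting exponential family laws with $|\theta-\theta_0|\le r$ lie in $\mathcal P(a,r)$.

Let $P_0$ be the law of the sample under the constant link $y_0$; it does not depend on $\theta$. For two sign choices giving $f$ and $\tilde f$, the product of the one-observation likelihood ratios has $P_0$-expectation

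$$1+\int f\tilde f\gamma_\theta/v_0+O(h^{3s}).$$

The integral is a sum of $O(1/h)$ terms of size $O(h^{2s+1})$ with independent signs. Using $\cosh x\le e^{x^2/2}$, the mixture $\bar P_\theta$ over the signs satisfies

$$1+\chi^2(\bar P_\theta,P_0)\le\exp(Cn^2h^{4s+1}+Cnh^{3s})\to1,$$

because $h=o(h_*)$. The mixtures at $\theta_0+re_1$ and $\theta_0-re_1$ thus merge in total variation. No estimate is at distance less than $r$ from both points, which proves the theorem. □
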